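\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assu}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\MCL}{\mathcal{L}}
\newcommand{\MCP}{\mathcal{P}}
\newcommand{\MCT}{\mathcal{T}}
\newcommand{\MCC}{\mathcal{C}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fat}{\operatorname{fat}}
\newcommand{\Res}{\operatorname{Res}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\sd}{\mathsf{d}}
\newcommand{\cv}{\mathsf{c}}

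\title{Learnability Characterizes the Complexity of High-Dimensional McKean-Vlasov Forward-Backward Stochastic Differential Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Han, Hu and Long proved dimension-free error bounds for decoupled McKean-Vlasov forward-backward stochastic differential equations (MV-FBSDEs) whose distribution dependence is Lipschitz in an integral probability metric (IPM) of small Rademacher complexity. We ask which IPMs make the coupled equation tractable.

We answer this question for bounded Lipschitz coefficients on any time horizon, without monotonicity, differentiability or uniqueness. Fictitious play with restarts and a few overweighted sample paths approximates \emph{all} solutions to accuracy $\eps$ by solving $(2/\eps)^{\kappa}$ standard FBSDEs. The exponent $\kappa$ is of the order of the fat-shattering dimension of the test class at one fixed scale, and does not involve the state dimension. For additive noise and coefficients free of $Z$, the total cost is polynomial in the state dimension. Conversely, for every test class on a ball, every randomized algorithm needs an exponent of the order of the fat-shattering dimension at another fixed scale, even if the solution is unique. Consequently, these equations are free of the curse of dimensionality if and only if the fat-shattering dimension is polynomially bounded and, at each scale, bounded uniformly in the dimension.
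\end{abstract}

\noindent\textbf{Keywords:} McKean-Vlasov FBSDE, fictitious play, non-monotone mean-field games, integral probability metric, fat-shattering dimension, tractability.

\section{Introduction}

Equilibria of mean-field games (MFGs) and optimizers of mean-field control problems are described by McKean-Vlasov forward-backward stochastic differential equations (MV-FBSDEs) \cite{CD}. Solving such an equation means finding a flow of distributions that reproduces itself through a standard FBSDE. This is a fixed-point problem on a space of measures. In general it is not contractive, it may have many solutions, and in high dimensions the measures can only be represented by samples.

We study the computational complexity of
\begin{equation}\label{eq:mv}
\begin{dcases}
\mathrm dX_t=\big[b_0(t,X_t)+\sigma(t,X_t)\phi(t,\Theta_t,\nu_t)\big]\ud t+\sigma(t,X_t)\ud W_t, & X_0=\xi,\\
\mathrm dY_t=-h(t,\Theta_t,\nu_t)\ud t+Z_t\ud W_t, & Y_T=g(X_T,\nu_T),\\
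\nu_t=\MCL(\psi_t(\Theta_t)),\qquad \Theta_t=(X_t,Y_t,Z_t).
\end{dcases}
\end{equation}
The map $\psi_t$ takes values in a set $E\subset\RR^l$ and specifies what is observed about each agent. It may be the identity for $t<T$, and $\psi_T$ is a function of $X_T$ only. The dependence on $\nu_t$ is arbitrary, except that it is Lipschitz in the integral probability metric (IPM)
\begin{equation*}
D_\Phi(\mu,\mu')=\sup_{f\in\Phi}\Big|\int_E f\ud(\mu-\mu')\Big|
\end{equation*}
of a class $\Phi$ of test functions. Moments, maximum mean discrepancies and the $1$-Wasserstein metric $\mathcal W_1$ correspond to different choices of $\Phi$.

Convergence theorems for coupled equations usually rely on additional structure, such as a regular solution of the master equation \cite{CCD}, a potential \cite{CH}, or monotonicity \cite{RSZ,Meynard,BEVZ}. Light \cite{Light} dispenses with these in finite-state models whose interaction passes through a few aggregates. General finite-state MFGs are PPAD-complete \cite{YGH}. Deep learning methods \cite{CL,GMW} can be run in high dimensions, but come without a bound on the cost of reaching a solution.

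Our starting point is the work of Han, Hu and Long \cite{HHL}, who combine fictitious play with deep BSDE solvers. They assume that $\Phi$ has Rademacher complexity of order $N^{-1/2}$, following \cite{HHL2}, and obtain a dimension-free a posteriori error bound. Their theorem concerns the decoupled case, in which the forward equation does not involve $(Y,Z)$ and the iteration converges geometrically. It leaves open whether the coupled equation escapes the curse of dimensionality, and whether a condition on $\Phi$ is needed at all.

We settle both questions for bounded coefficients and bounded test functions. The answer is given by the fat-shattering dimension $\fat_\Phi(\tau)$, the quantity that characterizes learnability of real-valued functions \cite{ABCH}. Below, $K$ bounds the coefficients and their Lipschitz constants, $C$ depends only on $K$ and $T$, and $c,c'$ are absolute constants. Our contributions are the following.
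\begin{enumerate}
\item We modify fictitious play by giving extra weight to a fixed number of sample paths. For \emph{every} solution, stable or not, one stage then halves the distance to that solution with a probability bounded from below. With restarts, all solutions are found to accuracy $\eps$ after $(2/\eps)^{C(1+\fat_\Phi(1/C))}$ calls to a standard FBSDE solver (Theorem~\ref{thm:list}). Under the Rademacher condition, unweighted fictitious play also reaches every solution with polynomial probability (Theorem~\ref{thm:plain}).

\item For additive noise and data free of $Z$, which is the form of the Pontryagin system of an MFG with constant volatility, no assumption on the solver is needed. The total cost is at most
\[
(\text{dimension})^{c}\,\big(1+\fat_\Phi(\eps^2/C)\big)^2\,(2/\eps)^{C(1+\fat_\Phi(1/C))}
\]
(Theorem~\ref{thm:cost}).

\item Both occurrences of $\fat_\Phi$ are necessary. For every class $\Phi$ on the unit ball, any randomized algorithm that finds even one approximate solution has a worst-case cost of order at least
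\[
\fat_\Phi(16\eps)+\eps^{-c'\lfloor\fat_\Phi(10^4/K)/12\rfloor},
\]
up to an additive constant (Theorem~\ref{thm:lower}). This gives a necessary and sufficient condition for polynomial tractability (Theorem~\ref{thm:main}).
\end{enumerate}

Several ingredients have precedents. Guessing a small sample from an equilibrium goes back to Lipton, Markakis and Mehta \cite{LMM}, and was used for strategies with bounded densities in \cite{DGHS}. There the sample has size at least of order $\eps^{-2}$, so the search is exponential in $1/\eps$. We instead guess a sample of constant size from the rescaled \emph{error} at each stage, much as one bounds the dimension of an attractor by a smoothing property \cite{EMZ}. The weak formulation follows \cite{CLa}, and our inner solver adapts the multilevel Picard method of \cite{HJK}. The lower bound uses the hidden-path idea of Hirsch, Papadimitriou and Vavasis \cite{HPV} (see \cite{CT} for randomized algorithms), and error-correcting codes as in \cite{Rub}. We carry it out on a product of trees, which is what allows an arbitrary class $\Phi$.

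Section~\ref{sec:alg} describes the algorithm and Section~\ref{sec:conv} proves the upper bounds. Section~\ref{sec:lower} proves the lower bounds and the characterization. Section~\ref{sec:concl} concludes.

\medskip
\noindent\textbf{Notations.} The processes $X,Y,Z$ take values in $\RR^d,\RR^p,\RR^{p\times q}$, and $\mathfrak d=d+p+q+l$. We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|_S$ for the spectral norm, $\|\Pi\|_1$ for the total mass of the variation of a signed measure $\Pi$, and $\KL$ for relative entropy. The symbols $\mathbf P$ and $\mathbf E$ refer to the randomness of an algorithm. The constant $C$ may change from line to line. It never depends on $\mathfrak d$ or $\Phi$.

\section{Weighted Fictitious Play for McKean-Vlasov FBSDEs}\label{sec:alg}

\subsection{The Fixed-Point Formulation}

Let $(\xi,B)$ be the coordinates on $\Omega=\RR^d\times C([0,T];\RR^q)$. Under $\PP^0$, the variable $\xi$ has the given initial law and $B$ is an independent Brownian motion. Let $X$ solve
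\[
\mathrm dX_t=b_0(t,X_t)\ud t+\sigma(t,X_t)\ud B_t,\qquad X_0=\xi .
\]
A progressively measurable process $\gamma$ with $|\gamma|\le K$ is called \emph{admissible}. Girsanov's theorem gives a measure $\PP^\gamma$ under which $W^\gamma=B-\int_0^\cdot\gamma_t\ud t$ is a Brownian motion, and
\begin{equation}\label{eq:girsanov}
\KL(\PP^\gamma\,|\,\PP^{\gamma'})=\frac12\EE^\gamma\!\int_0^T|\gamma_t-\gamma'_t|^2\ud t,\qquad
\EE^\gamma\Big[\Big(\frac{\mathrm d\PP^{\gamma'}}{\mathrm d\PP^\gamma}\Big)^2\Big]\le e^{4K^2T}.
\end{equation}
A \emph{flow} is a measurable family $\nu=(\nu_t)_{t\in[0,T]}$ in $\MCP(E)$. Two flows are identified if they agree at $T$ and at almost every $t$. When the flow is frozen, \eqref{eq:mv} becomes the BSDE
\begin{equation}\label{eq:frozen}
\mathrm dY^\nu_t=-\big[h(t,\Theta^\nu_t,\nu_t)+Z^\nu_t\alpha^\nu_t\big]\ud t+Z^\nu_t\ud B_t,\qquad Y^\nu_T=g(X_T,\nu_T),
\end{equation}
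where $\Theta^\nu=(X,Y^\nu,Z^\nu)$ and $\alpha^\nu_t=\phi(t,\Theta^\nu_t,\nu_t)$. We write $\PP^\nu=\PP^{\alpha^\nu}$ and $F=(\phi,h)$.

\begin{assu}\label{as:main}
The following hold with a constant $K\ge1$.
\begin{enumerate}[(a)]
\item $E\subset\RR^l$ is closed, and $\Phi$ is a nonempty class of $1$-Lipschitz functions $E\to[-1,1]$.
\item All coefficients are measurable and $\xi$ is square integrable. The functions $b_0,\sigma$ are Lipschitz in $x$ and of linear growth, uniformly in $t$. The maps $\psi_t$ are $K$-Lipschitz and coincide for all $t<T$. Moreover $|F|\le K$, $|g|\le K$, and
\begin{align*}
|F(t,\vartheta,\mu)-F(t,\vartheta',\mu')|&\le K\big(|\vartheta-\vartheta'|+D_\Phi(\mu,\mu')\big),\\
|g(x,\mu)-g(x',\mu')|&\le K\big(|x-x'|+D_\Phi(\mu,\mu')\big).
\end{align*}
\item For every flow $\nu$, equation \eqref{eq:frozen} has a solution with $\|Z^\nu\|_S\le K$.
\end{enumerate}
\end{assu}

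Part (c) is a gradient bound for a standard FBSDE and does not restrict the strength of the interaction. Lemma~\ref{lem:mild} verifies it for additive noise. Taking conditional expectations under $\PP^\nu$ shows that $|Y^\nu|\le K(1+T)$.

For a process $\Theta$ and a signed measure $\Pi$ on $\Omega$, let $\MCL(\Theta;\Pi)$ be the family of images of $\Pi$ under $\psi_t(\Theta_t)$, $t\in[0,T]$. It is linear in $\Pi$. Define
\[
\MCT\nu=\MCL(\Theta^\nu;\PP^\nu).
\]
A \emph{solution} is a flow $\nu^*$ with $\MCT\nu^*=\nu^*$. In that case $\Theta^*=\Theta^{\nu^*}$ solves \eqref{eq:mv} under $\PP^*=\PP^{\nu^*}$. Remark~\ref{rem:equiv} shows that every weak or strong solution arises in this way. For a general flow, $\Theta^\nu$ solves \eqref{eq:mv} up to errors in $\phi$, $h$ and $g$, whose size is the \emph{residual}
\[
\Res(\nu)^2=\EE^\nu\Big[\int_0^T\big|F(t,\Theta^\nu_t,\nu_t)-F(t,\Theta^\nu_t,(\MCT\nu)_t)\big|^2\ud t+\big|g(X_T,\nu_T)-g(X_T,(\MCT\nu)_T)\big|^2\Big].
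\]

\subsection{FBSDE Solvers}

A \emph{solver} is a measurable, possibly randomized procedure. Given a flow $\nu$, it returns an admissible drift $\alpha$ and a process $\hat\Theta=(\hat X,\hat Y,\hat Z)$ on $\Omega$ that can be simulated under $\PP^\alpha$. It has \emph{tolerance} $\eta$ if, for every input,
\begin{equation}\label{eq:tol}
\mathbf E\,\EE^\alpha[\ell]\le\eta,\qquad
\ell=\int_0^T\big(|\alpha_t-\alpha^\nu_t|^2+|\hat\Theta_t-\Theta^\nu_t|^2\big)\ud t+|\hat X_T-X_T|^2 .
\end{equation}
The error is measured along the solver's own paths. Remark~\ref{rem:deep} bounds it by the losses of the Deep BSDE method. If $F$ and $\psi_t$ do not depend on $z$, the $Z$-component is omitted from $\hat\Theta$ and from $\ell$.

\subsection{The Algorithm}

The algorithm uses two constants $\Lambda,M\ge1$ that depend only on $K$ and $T$, and a sample size $n_\Phi(\tau)$ that suffices to estimate any distribution within $\tau$ in $D_\Phi$. They are specified in Section~\ref{sec:conv}. No other information about $\Phi$ is used. A \emph{stage at scale} $r\in(0,2\Lambda]$ turns a flow $\nu$ into a flow $\nu'$ as follows.

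\paragraph{Step 1. Solve the standard FBSDE} Call the solver on $\nu$ with tolerance $r^2/M^3$, and obtain $(\alpha,\hat\Theta)$.

\paragraph{Step 2. Draw two batches} Put $N=n_\Phi(r/M)$ and $n=n_\Phi(M^{-2})$. Draw independent paths $\omega_1,\dots,\omega_N$ and $\omega'_1,\dots,\omega'_n$ from $\PP^\alpha$. The size of the second batch does not depend on $r$.

\paragraph{Step 3. Update the distributions} With $\lambda=\min(1,Mr)$, set
\begin{equation}\label{eq:update}
\nu'=\MCL\Big(\hat\Theta;\ \frac{1-\lambda}{N}\sum_{i=1}^N\delta_{\omega_i}+\frac{\lambda}{n}\sum_{i=1}^n\delta_{\omega'_i}\Big).
\end{equation}

A run of several stages need not end near a solution, so its output $\nu$ is tested. Call the solver on $\nu$ with tolerance $\tau^2$, and let $\hat\nu$ be the empirical flow of $n_\Phi(\tau)$ of its paths. Draw one more path and a uniform time $U\in[0,T]$, and evaluate along that path
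\begin{equation}\label{eq:test}
S=T\big|F(U,\hat\Theta_U,\nu_U)-F(U,\hat\Theta_U,\hat\nu_U)\big|^2+\big|g(\hat X_T,\nu_T)-g(\hat X_T,\hat\nu_T)\big|^2 .
\end{equation}

\begin{algorithm}[ht]
\caption{Weighted fictitious play with restarts}\label{alg}
\begin{algorithmic}[1]
\Require the accuracy $\eps$, and the parameters $I,I',J,\tau$ from the proof of Theorem~\ref{thm:list}
\For{each of $I$ independent runs}
\State Let $\nu^0$ be a Dirac mass, constant in time
\For{$k=0,\dots,J-1$}
\State Obtain $\nu^{k+1}$ from $\nu^k$ by a stage at scale $r_k=2^{1-k}\Lambda$
\EndFor
\State Average $I'$ independent copies of \eqref{eq:test} for $\nu=\nu^J$
\State Add $\nu^J$ to the output list if the average is at most $\eps^2/2$
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}\label{sec:conv}

\subsection{IPMs and the Fat-Shattering Dimension}

\begin{defn}
Points $z_1,\dots,z_k\in E$ are \emph{$\tau$-shattered} by $\Phi$ if there are numbers $a_1,\dots,a_k$ with the following property: for each $\varsigma\in\{\pm1\}^k$, some $f\in\Phi$ satisfies $\varsigma_i(f(z_i)-a_i)\ge\tau$ for all $i$. The supremum of such $k$ is the \emph{fat-shattering dimension} $\fat_\Phi(\tau)$.
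\end{defn}

We assume that $\fat_\Phi(\tau)<\infty$ for all $\tau>0$, which is automatic for bounded $E$. We use the following result.

\begin{thm}[{\cite[Theorem 1]{MV}}]\label{thm:MV}
There is an absolute constant $c_0$ such that, for every probability measure $\mu$ and every $t\in(0,1)$, a class $\Phi$ of functions bounded by $1$ has a $t$-net in $L^2(\mu)$ of cardinality at most $\mathcal N(t)=(2/t)^{c_0\fat_\Phi(t/c_0)}$.
\end{thm}

Let $\hat\mu^N$ be the empirical measure of $N$ independent samples from $\mu$. Symmetrization and the maximal inequality for finitely many Rademacher sums give
\[
\mathbf E D_\Phi(\hat\mu^N,\mu)\le 2t+2\sqrt{2\log(2\mathcal N(t))/N}.
\]
The variance of $D_\Phi(\hat\mu^N,\mu)$ is at most $1/N$, by bounded differences. Take $t=\tau/8$. For a suitable absolute constant $c_1$, all $\tau\in(0,1]$ and all $\mu\in\MCP(E)$, we obtain
\begin{equation}\label{eq:nphi}
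\mathbf E D_\Phi^2(\hat\mu^N,\mu)\le\tau^2\quad\text{whenever}\quad N\ge n_\Phi(\tau):=\big\lceil c_1\tau^{-3}\big(1+\fat_\Phi(\tau/c_1)\big)\big\rceil .
\end{equation}

We compare flows in the seminorm
\[
\|\nu-\bar\nu\|_\Phi^2=\int_0^Te^{\beta t}D^2_\Phi(\nu_t,\bar\nu_t)\ud t+\beta' D_\Phi^2(\nu_T,\bar\nu_T),
\]
where $\beta>0$ and $\beta'\ge e^{\beta T}$ are fixed in Lemma~\ref{lem:stab}. Put $\Lambda^2=\int_0^Te^{\beta t}\ud t+\beta'$. Any two flows are then within distance $2\Lambda$. Since the test functions are bounded by $1$ and $1$-Lipschitz,
\begin{align}
\|\MCL(\Theta;\Pi)\|_\Phi&\le\Lambda\|\Pi\|_1,\label{eq:e1}\\
\|\MCL(\Theta;\PP)-\MCL(\Theta';\PP)\|^2_\Phi&\le K^2\,\EE\Big[\int_0^Te^{\beta t}|\Theta_t-\Theta'_t|^2\ud t+\beta'|X_T-X'_T|^2\Big]\label{eq:e2}
\end{align}
for every signed measure $\Pi$ and probability measure $\PP$ on $\Omega$. If $\hat\PP$ is the empirical measure of $n_\Phi(\tau)$ independent samples from $\PP$, then \eqref{eq:nphi}, applied at each time, gives
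\begin{equation}\label{eq:e3}
\mathbf E\|\MCL(\Theta;\hat\PP-\PP)\|_\Phi\le\Lambda\tau .
\end{equation}

\subsection{Numerical Analysis}

Assumption~\ref{as:main} is in force throughout this subsection. A change of the flow affects both the process $\Theta^\nu$ and the measure $\PP^\nu$. The first effect is contractive in our seminorm. The second is only Lipschitz, but in the much stronger sense of relative entropy.

\begin{lem}\label{lem:stab}
The constants $\beta,\beta'$ can be chosen, depending only on $K$ and $T$, so that for all flows $\nu,\bar\nu$ and all admissible $\gamma$,
\begin{gather}
K^2\,\EE^\gamma\!\int_0^Te^{\beta t}|\Theta^\nu_t-\Theta^{\bar\nu}_t|^2\ud t\le2^{-9}\|\nu-\bar\nu\|^2_\Phi,\label{eq:s1}\\
\sup_{t\le T}\EE^\gamma|Y^\nu_t-Y^{\bar\nu}_t|^2+\EE^\gamma\!\int_0^T\big(|Z^\nu_t-Z^{\bar\nu}_t|^2+|\alpha^\nu_t-\alpha^{\bar\nu}_t|^2\big)\ud t\le C\|\nu-\bar\nu\|^2_\Phi.\label{eq:s2}
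\end{gather}
Moreover, $\Res(\nu)\le C\|\nu-\nu^*\|_\Phi$ for every solution $\nu^*$.
\end{lem}

\begin{proof}
Write $\delta$ for the difference between the quantities attached to $\nu$ and to $\bar\nu$. By \eqref{eq:frozen},
\[
\mathrm d\,\delta Y_t=-f_t\ud t+\delta Z_t\ud W^\gamma_t,\qquad f_t=\delta h_t+Z^\nu_t\,\delta\alpha_t+\delta Z_t(\alpha^{\bar\nu}_t-\gamma_t).
\]
We have $|f_t|^2\le C_1(|\delta\Theta_t|^2+D^2_\Phi(\nu_t,\bar\nu_t))$, with $C_1$ depending only on $K$. Put $a=2^{-10}K^{-2}$, $\beta=1+C_1/a$ and $\beta'=K^2e^{\beta T}/a$. Apply It\^o's formula to $e^{\beta t}|\delta Y_t|^2$, and use $2\,\delta Y\cdot f\le(\beta-1)|\delta Y|^2+|f|^2/(\beta-1)$. This gives
\[
e^{\beta t}\EE^\gamma|\delta Y_t|^2+(1-a)\,\EE^\gamma\!\int_t^Te^{\beta s}|\delta\Theta_s|^2\ud s\le a\|\nu-\bar\nu\|_\Phi^2 ,
\]
and \eqref{eq:s1} and \eqref{eq:s2} follow. By \eqref{eq:girsanov} and Pinsker's inequality, $\|\PP^\nu-\PP^{\bar\nu}\|_1\le C\|\nu-\bar\nu\|_\Phi$. Hence $\MCT$ is $C$-Lipschitz, by \eqref{eq:e1} and \eqref{eq:e2}. Finally, $\Res(\nu)\le K\|\nu-\MCT\nu\|_\Phi\le C\|\nu-\nu^*\|_\Phi$.
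\end{proof}

\begin{rem}\label{rem:equiv}
Let $(X,Y,Z,W)$ be a square-integrable solution of \eqref{eq:mv} on any filtered space, with flow $\nu$. Put $B=W+\int_0^\cdot\phi\ud t$. Under an equivalent measure, $B$ is a Brownian motion and $(\xi,B)$ has law $\PP^0$. So $X$ is the reference diffusion driven by $(\xi,B)$, and $\Theta^\nu$ can be evaluated at $(\xi,B)$. The difference $Y^\nu-Y$ solves a BSDE driven by $W$, with terminal value $0$ and driver $\delta h+Z^\nu\delta\phi$. The computation above shows that $\Theta=\Theta^\nu$. Hence $(\xi,B)$ has law $\PP^\nu$ under the original measure, and $\MCT\nu=\nu$.
\end{rem}

\begin{rem}\label{rem:deep}
Suppose that a solver produces $\hat Y$ by a forward equation $\mathrm d\hat Y_t=-\hat h_t\ud t+\hat Z_t\ud W^\alpha_t$, as the Deep BSDE method does. Then $Y^\nu-\hat Y$ has driver $h(t,\Theta^\nu,\nu)-\hat h+Z^\nu(\alpha^\nu-\alpha)$ under $\PP^\alpha$. The same computation gives an estimate of the type proved in \cite{HL}:
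\[
\EE^\alpha[\ell]\le C\Big(\EE^\alpha|\hat Y_T-g(\hat X_T,\nu_T)|^2+\EE^\alpha\!\int_0^T|(\alpha_t,\hat h_t)-F(t,\hat\Theta_t,\nu_t)|^2\ud t+\sup_{t\le T}\EE^\alpha|\hat X_t-X_t|^2\Big).
\]
The three terms are the terminal loss, the error in the learned coefficients, and the discretization error of the forward process.
\end{rem}

The next lemma is the core of the upper bound.

\begin{lem}\label{lem:step}
There is $M$, depending only on $K$ and $T$, with the following property. If $\nu^*$ is a solution and $\|\nu-\nu^*\|_\Phi\le r\le2\Lambda$, then a stage at scale $r$ satisfies
\[
\mathbf P\big(\|\nu'-\nu^*\|_\Phi\le r/2\big)\ge\tfrac14(2M^2)^{-n},\qquad n=n_\Phi(M^{-2}).
\]
\end{lem}

\begin{proof}
In this proof $C$ does not depend on $M$, which is taken large at the end. With probability at least $1/2$, the solver returns a pair with $\EE^\alpha[\ell]\le2r^2/M^3$. Fix such a pair and write $\PP=\PP^\alpha$. By \eqref{eq:girsanov} and \eqref{eq:s2}, $\KL(\PP\,|\,\PP^*)\le Cr^2$.

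We first construct a probability measure $\QQ$ such that the mixture $\bar\PP=(1-\lambda)\PP+\lambda\QQ$ satisfies
\begin{equation}\label{eq:Q}
\QQ\le2M^2\,\PP,\qquad \|\bar\PP-\PP^*\|_1\le Cr/M,\qquad \bar\PP\le2\PP^\gamma\ \text{ for some admissible }\gamma .
\end{equation}
Let $1+f=\mathrm d\PP^*/\mathrm d\PP$.

Suppose that $Mr\ge1$, so that $\lambda=1$. By \eqref{eq:girsanov}, $\PP^*(1+f>M^2)\le e^{4K^2T}/M^2$. This is at most $Cr/M$, and at most $1/2$ for large $M$. So $\QQ=\PP^*(\,\cdot\mid 1+f\le M^2)$ satisfies \eqref{eq:Q}, with $\PP^\gamma=\PP^*$.

Suppose that $\lambda=Mr<1$. Put $f_0=f\mathbf 1_{\{|f|\le\lambda/4\}}$ and
\[
\frac{\mathrm d\QQ}{\mathrm d\PP}=1+\frac{f_0-\EE f_0}{\lambda}\in\Big[\frac12,\frac32\Big].
\]
Then $\bar\PP\le2\PP$, and $\bar\PP$ has density $1+f_0-\EE f_0$. Since $f^2\le(4+2|f|)(\sqrt{1+f}-1)^2$, we have $|f|\le18\lambda^{-1}(\sqrt{1+f}-1)^2$ wherever $|f|>\lambda/4$. Using $\EE f=0$, and bounding the squared Hellinger distance by the relative entropy, we obtain
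\[
\|\bar\PP-\PP^*\|_1\le2\,\EE|f-f_0|\le\frac{36}{\lambda}\,\EE\big(\sqrt{1+f}-1\big)^2\le\frac{36}{\lambda}\KL(\PP\,|\,\PP^*)\le\frac{Cr}{M}.
\]
This proves \eqref{eq:Q}.

Next we pass from $\MCL(\hat\Theta;\bar\PP)$ to $\nu^*=\MCL(\Theta^*;\PP^*)$ in three steps. Replacing $\hat\Theta$ by $\Theta^\nu$ costs at most $Cr/\sqrt M$, by \eqref{eq:e2} and $\bar\PP\le2M^2\PP$. Replacing $\Theta^\nu$ by $\Theta^*$ costs at most $r/16$, by \eqref{eq:e2}, \eqref{eq:s1} and $\bar\PP\le2\PP^\gamma$. Replacing $\bar\PP$ by $\PP^*$ costs at most $Cr/M$, by \eqref{eq:e1}. For large $M$, therefore,
\[
\|\MCL(\hat\Theta;\bar\PP)-\nu^*\|_\Phi\le r/4 .
\]

Now suppose that the second batch were drawn from $\QQ$ instead of $\PP$. By \eqref{eq:update} and \eqref{eq:e3}, the expectation of $\|\nu'-\MCL(\hat\Theta;\bar\PP)\|_\Phi$ would be at most $\Lambda(r/M+\lambda/M^2)\le2\Lambda r/M$. For $M\ge16\Lambda$, Markov's inequality shows that the event $\{\|\nu'-\nu^*\|_\Phi\le r/2\}$ has probability at least $1/2$ under $\PP^{\otimes N}\otimes\QQ^{\otimes n}$. Since $\QQ\le2M^2\PP$, it has probability at least $\frac12(2M^2)^{-n}$ under the true law $\PP^{\otimes(N+n)}$.
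\end{proof}

\begin{thm}\label{thm:list}
Under Assumption~\ref{as:main} there is $C$, depending only on $K$ and $T$, such that the following holds with
\[
\kappa=C\big(1+\fat_\Phi(1/C)\big).
\]
Let $\eps,\delta\in(0,1/2]$. With probability at least $1-\delta$, Algorithm~\ref{alg} returns a list of finitely supported flows such that
\begin{enumerate}[(i)]
\item every solution $\nu^*$ satisfies $\|\nu-\nu^*\|_\Phi\le\eps$ for some $\nu$ in the list;
\item every $\nu$ in the list satisfies $\Res(\nu)\le\eps$.
\end{enumerate}
The algorithm calls the solver at most $(2/\eps)^\kappa\log^2(2/\delta)$ times. Each call has tolerance at least $\eps^4/C$ and is used to draw at most $2n_\Phi(\eps^2/C)$ paths. Moreover, the set of solutions is covered by $(2/\eps)^\kappa$ balls of radius $\eps$.
\end{thm}

\begin{proof}
By Lemma~\ref{lem:stab}, we can choose $J\le C\log(2/\eps)$ so that $r_J\le\eps/3$ and every flow within $r_J$ of a solution has residual at most $\eps/3$. Put $\mathsf p=(\frac14(2M^2)^{-n})^J$. By Lemma~\ref{lem:step} and successive conditioning, one run ends within $r_J$ of any given solution with probability at least $\mathsf p$.

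For solutions more than $2\eps/3$ apart, these events are disjoint. A maximal family of such solutions therefore has at most $1/\mathsf p$ elements, and it is a $2\eps/3$-net of the set of solutions. Take $I=\lceil\mathsf p^{-1}\log(2/(\mathsf p\delta))\rceil$. With probability at least $1-\delta/2$, every element of the net is within $r_J$ of the output of some run.

We turn to the test. Its statistic $S$ is bounded by $4K^2(1+T)$, and it is $C$-Lipschitz in the state and in the measures. By \eqref{eq:tol}, \eqref{eq:girsanov} and Pinsker's inequality, $\mathbf E\|\PP^\alpha-\PP^\nu\|_1\le C\tau$. Hence $\mathbf E\|\hat\nu-\MCT\nu\|_\Phi\le C\tau$, by \eqref{eq:e1}--\eqref{eq:e3}. Replacing in turn $\hat\nu$ by $\MCT\nu$, $\hat\Theta$ by $\Theta^\nu$, and $\PP^\alpha$ by $\PP^\nu$, we find $|\mathbf ES-\Res(\nu)^2|\le C\tau$. Choose $\tau=\eps^2/(6C)$ and $I'=\lceil C\eps^{-4}\log(4I/\delta)\rceil$. By Hoeffding's inequality, with probability at least $1-\delta/2$ all $I$ averages are within $\eps^2/3$ of the squared residuals. Then every output with residual at most $\eps/3$ is kept, and every output with residual above $\eps$ is discarded. This proves (i) and (ii).

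The number of calls is $I(J+I')$, and \eqref{eq:nphi} gives $1/\mathsf p\le(2/\eps)^{C(1+\fat_\Phi(1/C))}$. The remaining claims follow after enlarging $C$.
\end{proof}

By \eqref{eq:s2}, statement (i) means that $Y^*$ and $Z^*$ are approximated within $C\eps$ in $L^2$, and the law of the forward path within $C\eps$ in total variation. Statement (ii) is a bound on the residual. It does not assert that every listed flow is close to an exact solution.

When empirical measures converge at the rate $N^{-1/2}$, as in \cite{HHL,HHL2}, ordinary Monte Carlo noise plays the role of the second batch.

\begin{thm}\label{thm:plain}
Suppose also that $\mathbf ED_\Phi^2(\hat\mu^N,\mu)\le\Gamma^2/N$ for all $\mu$ and $N$. Starting from any flow $\nu^0$, let $\nu^k$ be the unweighted empirical flow of $2^k$ independent paths of $\Theta^{\nu^{k-1}}$ under $\PP^{\nu^{k-1}}$. Then, with $\kappa'=C(1+\Gamma^2)$, every solution $\nu^*$ satisfies
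\[
\mathbf P\big(\|\nu^J-\nu^*\|_\Phi^2\le\kappa'2^{-J}\big)\ge2^{-\kappa'J},\qquad J\ge1 .
\]
\end{thm}

\begin{proof}
Let $\mathbf Q$ be the law of a run in which every path is drawn from $\PP^*$, while the flows are computed from the paths by the same rule. Put $e_k=\mathbf E_{\mathbf Q}\|\nu^k-\nu^*\|^2_\Phi$. Compare $\nu^k$ with the empirical flow of $\Theta^*$ along the same paths. By \eqref{eq:e2} and \eqref{eq:s1},
\[
e_k\le2\Lambda^2\Gamma^22^{-k}+2^{-8}e_{k-1},\qquad\text{so}\qquad e_k\le C(1+\Gamma^2)2^{-k}.
\]
The chain rule for relative entropy, \eqref{eq:girsanov} and \eqref{eq:s2} give
\[
\KL(\mathbf Q\,|\,\mathbf P)\le C\sum_{k=1}^J2^ke_{k-1}\le C(1+\Gamma^2)J.
\]
For suitable $\kappa'$, the event $\mathcal A$ in the statement has $\mathbf Q(\mathcal A)\ge1/2$. The inequality $\mathbf Q(\mathcal A)\log(1/\mathbf P(\mathcal A))\le\KL(\mathbf Q\,|\,\mathbf P)+\log2$ concludes the proof.
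\end{proof}

\subsection{A Solver with Polynomial Cost}

We now count all operations. An arithmetic operation, a comparison, a square root, a scalar uniform or Gaussian variable, a sample of $\xi$, and an evaluation of $\psi_t$ each cost one unit. The functions $F$ and $g$ can be evaluated at finitely supported measures, at a cost equal to the number of atoms.

\begin{assu}\label{as:add}
Assumption~\ref{as:main}(a),(b) holds, and in addition:
\begin{enumerate}[(a)]
\item $b_0(t,x)=Ax$ and $\sigma$ is constant, with $A^2=0$, $\|A\|_S\le K$, $\|\sigma\|_S\le K$ and $\EE|\xi|^2\le Kd$;
\item $F$ and $\psi_t$ do not depend on $z$, and $F$ is $1/2$-H\"older in $t$ with constant $K$.
\end{enumerate}
\end{assu}

The noise may be degenerate. The condition $A^2=0$ covers first-order dynamics as well as the position-velocity dynamics of flocking models.

Let $X^{t,x}$ be the reference diffusion started from $x$ at time $t$. For $s>t$ put
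\[
w^t_s=\int_t^sk(r)\ud B_r,\qquad k(r)=\frac4{s-t}-\frac{6(r-t)}{(s-t)^2}.
\]
Under $\PP^0$, the vector $w^t_s$ is centered Gaussian with covariance $4(s-t)^{-1}I_q$. Since $A^2=0$, we have $\int_t^se^{(s-r)A}k(r)\ud r=e^{(s-t)A}$. By the Cameron--Martin theorem, for bounded Borel $f$ the matrix $\EE^0[f(X^{t,x}_s)(w^t_s)^\top]$ is the Jacobian at $0$ of $e\mapsto\EE^0f(X_s^{t,x+\sigma e})$.

\begin{lem}\label{lem:mild}
Under Assumptions~\ref{as:main}(a),(b) and~\ref{as:add}(a), for every flow $\nu$ there are Borel functions $u,v$ with $|u|+\|v\|_S\le C$ such that, for $t<T$,
\begin{equation}\label{eq:mild}
(u,v)(t,x)=\EE^0\big[g(X^{t,x}_T,\nu_T)\,(1,(w^t_T)^\top)\big]+\int_t^T\EE^0\big[f(s,X^{t,x}_s)\,(1,(w^t_s)^\top)\big]\ud s .
\end{equation}
Here $f(s,x)=h+v(s,x)\phi$, with $h$ and $\phi$ evaluated at $(s,x,u(s,x),v(s,x),\nu_s)$. The process $(u,v)(t,X_t)$ solves \eqref{eq:frozen}. In particular, Assumption~\ref{as:main}(c) holds with $K$ replaced by $C$.
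\end{lem}

\begin{proof}
The contribution of $g$ to $v$ is the Jacobian of a $C$-Lipschitz function. So the $v$-component of the right side of \eqref{eq:mild} has spectral norm at most
\[
C+2K\int_t^T(s-t)^{-1/2}\big(1+\sup_x\|v(s,x)\|_S\big)\ud s .
\]
We also have
\begin{equation}\label{eq:kernel}
\int_t^T(s-t)^{-1/2}e^{\zeta(T-s)}\ud s\le2\zeta^{-1/2}e^{\zeta(T-t)},\qquad\zeta>0.
\end{equation}
Hence the right side of \eqref{eq:mild} preserves the set of bounded Borel pairs with $\|v(t,x)\|_S\le C_2e^{\zeta(T-t)}$, for suitable $C_2,\zeta$ depending only on $K$ and $T$. On this set $f$ is Lipschitz in $(u,v)$. By \eqref{eq:kernel} with a larger $\zeta$, the map is a contraction in a weighted supremum norm, so it has a fixed point.

For smooth $f_1$ with bounded derivatives, It\^o's formula gives
\[
f_1(X_s)=\EE^0[f_1(X^{t,x}_s)]\big|_{x=X_t}+\int_t^s\EE^0\big[f_1(X^{r,x}_s)(w^r_s)^\top\big]\big|_{x=X_r}\ud B_r .
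\]
By the It\^o isometry this identity is stable under bounded pointwise limits, so it holds for all bounded Borel $f_1$. Apply it to $g(\cdot,\nu_T)$ and to $f(s,\cdot)$, and integrate in $s$. The stochastic Fubini theorem yields
\[
g(X_T,\nu_T)+\int_t^Tf(s,X_s)\ud s=u(t,X_t)+\int_t^Tv(r,X_r)\ud B_r,
\]
which is \eqref{eq:frozen}.
\end{proof}

\begin{lem}\label{lem:mlp}
Under Assumption~\ref{as:add}, for every $\eta\in(0,1)$ there are a uniform grid $(t_i)$ and a solver with tolerance $\eta$ for all flows that are constant on the cells $[t_i,t_{i+1})$. Its process $\hat\Theta$ is constant on the same cells. If the input measures have at most $N$ atoms, then a call and each simulated path cost at most $CN(\mathfrak d/\eta)^c$, where $c$ is an absolute constant.
\end{lem}

\begin{proof}
We suppress $\nu$ and define random approximations $(u_m,v_m)(t,x)$ recursively, following \cite{HJK}. Put $(u_0,v_0)=0$ and $f_{-1}=0$. For $j\ge0$ let
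\[
f_j(s,x)=h(s,x,u_j(s,x))+v_j(s,x)\,\phi(s,x,u_j(s,x)),
\]
where $u_j$ and $v_j$ come from two \emph{independent} calls at level $j$. For $m\ge1$, let $(u_m,v_m)(t,x)$ be the average of $4^m$ independent copies of
\[
\Big(g(X^{t,x}_T),\ \big[g(X^{t,x}_T)-g(e^{(T-t)A}x)\big](w^t_T)^\top\Big),
\]
plus, for each $0\le j<m$, the average of $4^{m-j}$ independent copies of
\begin{equation}\label{eq:level}
2\sqrt{(T-t)(U-t)}\ (f_j-f_{j-1})(U,X^{t,x}_U)\ \big(1,(w^t_U)^\top\big).
\end{equation}
Here $U$ is independent of the path and has density $1/(2\sqrt{(T-t)(s-t)})$ on $(t,T)$. All recursive calls use fresh randomness.

Write $\|\cdot\|_2$ for the $L^2(\mathbf P)$ norm. For $\zeta\ge1$ set
\[
e_m(t)=\sup_x\Big(\|(u_m-u)(t,x)\|_2+\sup_{|a|\le1}\|(v_m-v)(t,x)\,a\|_2\Big),\qquad E_m=\sup_{t<T}e^{-\zeta(T-t)}e_m(t).
\]
By independence, $\|(v_j-v)\phi(s,x,u_j)\|_2\le Ke_j(s)$. Since $\|v\|_S\le C$, it follows that $\|(f_j-f)(s,x)\|_2\le Ce_j(s)$, with no dimension factor.

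The expectations of \eqref{eq:level} telescope. By \eqref{eq:mild}, the bias of $u_m$ and of $v_ma$ is at most $C\int_t^T(s-t)^{-1/2}e_{m-1}(s)\ud s$. For $j\ge1$, the first component of \eqref{eq:level}, and its second component applied to $a$, have second moments at most
\[
C\int_t^T(s-t)^{-1/2}\big(e_j(s)+e_{j-1}(s)\big)^2\ud s .
\]
For $j=0$ and for the terminal term, the corresponding second moments are at most $Cq$. By \eqref{eq:kernel},
\[
2^mE_m\le C\sqrt q+C\zeta^{-1/4}\sum_{j<m}2^jE_j .
\]
Choose $\zeta$ with $C\zeta^{-1/4}\le2/5$. Then $2^mE_m\le C\sqrt q\,(7/5)^m$, so $e_m(t)^2\le Cq2^{-m}$. The number $c_m$ of samples drawn in a call satisfies $c_m\le4^m+\sum_{j<m}4^{m-j}(1+2c_j+2c_{j-1})$, whence $c_m\le4\cdot14^m$.

A call at level $m$ uses a finite array of standard uniform and Gaussian variables. The solver draws this array once, which makes $u_m$ a Borel function. Let $\bar u_m$ be its projection onto the ball of radius $K(1+T)$. On $[t_i,t_{i+1})$ put
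\[
\hat X_t=X_{t_i},\qquad\hat Y_t=\bar u_m(t_i,X_{t_i}),\qquad\alpha_t=\phi(t_i,\hat X_t,\hat Y_t,\nu_{t_i}),
\]
and put $\hat X_T=X_T$. Under $\PP^\alpha$ the transitions of $(X_{t_i})$ are Gaussian, so they can be simulated exactly.

Let $\Delta t\le1$ be the mesh. Then $\EE^\alpha|\hat X_t-X_t|^2\le C\mathfrak d\,\Delta t$, and \eqref{eq:frozen} gives $\EE^0|Y^\nu_t-Y^\nu_{t_i}|^2\le Cq\,\Delta t$ on each cell. The variable $V=\int_0^T|\hat Y_t-Y^\nu_t|^2\ud t$ is bounded by $C$, so $\EE^\alpha V\le C(\EE^0V)^{1/2}$ by \eqref{eq:girsanov}. Altogether,
\[
\mathbf E\,\EE^\alpha[\ell]\le C\mathfrak d\,(\Delta t+2^{-m})^{1/2}.
\]
It suffices to take $\Delta t$ and $2^{-m}$ of order $(\eta/(C\mathfrak d))^2$.
\end{proof}

\begin{thm}\label{thm:cost}
Under Assumption~\ref{as:add}, equation \eqref{eq:mv} has a solution. For $\eps,\delta\in(0,1/2]$, a list with properties (i) and (ii) of Theorem~\ref{thm:list} can be computed, with probability at least $1-\delta$, at cost at most
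\[
\mathfrak d^{\,c}\,\big(1+\fat_\Phi(\eps^2/C)\big)^2\,(2/\eps)^{C(1+\fat_\Phi(1/C))}\log^2(2/\delta).
\]
Here $c$ is an absolute constant and $C$ depends only on $K$ and $T$.
\end{thm}

\begin{proof}
Use the solver of Lemma~\ref{lem:mlp} with $\eta=\eps^4/C$ in every call. All flows that occur are then constant on the cells of one grid. The cost bound follows from Theorem~\ref{thm:list}, Lemma~\ref{lem:mild} and \eqref{eq:nphi}.

For existence, consider the flows whose second moments are at most $L$ and which satisfy $\mathcal W_1(\nu_t,\nu_s)\le L|t-s|^{1/2}$ for $s,t<T$. They form a convex set that is compact for $\sup_{t\le T}\mathcal W_1$. Since $\alpha^\nu$, $Y^\nu$ and $Z^\nu$ are uniformly bounded, $\MCT$ maps into this set when $L$ is large (here $L$ may depend on the equation). The map $\MCT$ is continuous on it, by $D_\Phi\le\mathcal W_1$, \eqref{eq:s2}, Pinsker's inequality and the moment bound. Schauder's theorem gives a fixed point.
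\end{proof}

\section{Lower Bounds}\label{sec:lower}

A shattered set lets the coefficients read a vector from the distribution, with an error measured in the averaged $\ell^1$ norm. Their response, however, must be Lipschitz uniformly in the state, that is, in the $\ell^\infty$ norm. We therefore build a hard fixed-point problem on a set where these two norms are comparable.

\subsection{A Fixed-Point Problem on a Product of Trees}

Fix integers $k,j\ge1$. By greedy selection and Hoeffding's inequality, there is a set $\mathcal B\subset\{0,1\}^k$ with $|\mathcal B|\ge e^{k/8}$ whose elements differ pairwise in at least $k/4$ coordinates. Let $\mathbb T$ be the rooted metric tree of depth $j$ in which the edges leaving each inner vertex are labeled by $\mathcal B$, and the edges at depth $i$ have length $3^{-i}$. Its diameter is at most $1$, and its set $V$ of leaves satisfies $|V|\ge e^{jk/8}$. Let
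\[
\MCC=\mathbb T\times\mathbb T\times\{z\in\mathbb C:|z|\le1\},
\]
with the maximum $\sd$ of the three metrics. We call the coordinates \emph{register} $0$, \emph{register} $1$ and the \emph{clock}. Let $[a,b]_t$ denote coordinatewise geodesic interpolation. Convexity of the distance in trees and in the disc gives
\begin{equation}\label{eq:convex}
\sd([a,b]_t,[a',b']_t)\le(1-t)\,\sd(a,a')+t\,\sd(b,b'),\qquad\sd([a,b]_t,[a,b]_{t'})=|t-t'|\,\sd(a,b).
\end{equation}

\begin{lem}\label{lem:embed}
There is a map $\iota:\MCC\to[-1,1]^{6k}$ such that, for all $a,a'\in\MCC$,
\[
\max_i|\iota_i(a)-\iota_i(a')|\le\sd(a,a')\le144\cdot\frac1{6k}\sum_i|\iota_i(a)-\iota_i(a')| .
\]
\end{lem}

\begin{proof}
Map $\mathbb T$ into $[0,1]^{2k}$ by sending the root to $0$ and moving with velocity $(b,\mathbf 1-b)$ along each edge labeled $b$. This map is $1$-Lipschitz into $\ell^\infty$. If one of two points is an ancestor of the other, the $\ell^1$ distance of their images is $k$ times their distance.

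Otherwise, their paths from the root split at a vertex. They then follow edges with different labels for lengths $s\ge s'$, and continue for at most $s/2$ and $s'/2$ respectively. So the points are within distance $3s$. In at least $k/4$ coordinates, the velocity on the first of these two edges is $1$ and that on the second is $0$. In each such coordinate the images differ by at least $s-s'/2\ge s/2$. Hence their $\ell^1$ distance is at least $k/24$ times the distance in the tree.

To obtain $\iota$, concatenate the images of the two registers with $k$ copies of the real part and $k$ copies of the imaginary part of the clock.
\end{proof}

\begin{lem}\label{lem:hard}
Let $\rho=3^{-j}/100$, and suppose that $Q=\lfloor\sqrt{|V|}/6\rfloor\ge1$. There is a random $2$-Lipschitz map $G:\MCC\to\MCC$, with exactly one fixed point, that has the following property. For any deterministic algorithm making $Q$ adaptive queries to $G$, the probability that some query $a$ satisfies $\sd(a,G(a))\le\rho^2/40$ is less than $1/2$.
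\end{lem}

\begin{proof}
\emph{The hidden path.} Let $m=4Q$, and let $v_{-1},v_0,\dots,v_{m+1}$ be distinct leaves chosen uniformly at random. Define a $1$-Lipschitz curve $\cv:[0,m]\to\MCC$ as follows. Its clock at time $s$ is $e^{\mathrm is}$. Its register $i\bmod2$ equals $v_i$ for $|s-i|\le1/2$, and moves at constant speed along the geodesic from $v_i$ to $v_{i+2}$ for $s\in[i+\frac12,i+\frac32]$. Extend $\cv$ by constants outside $[0,m]$, and put $o=\cv(0)$.

A geodesic between two leaves stays at distance at least $100\rho$ from every other leaf. Hence, for $s\in[0,m]$,
\begin{equation}\label{eq:sep}
\text{register $i\bmod 2$ of $\cv(s)$ is within $8\rho$ of $v_i$}\quad\Longrightarrow\quad|s-i|<3/2 .
\end{equation}
Let $\mathsf r(a)=\rho^{-1}\min_s\sd(a,\cv(s))$. If $\mathsf r(a)<4$ and $a$ has clock $z$, choose $s\in[0,m]$ with $\sd(a,\cv(s))<4\rho$, and put
\[
\mathsf s(a)=s+\arg(ze^{-\mathrm is}).
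\]
Then $|\mathsf s(a)-s|\le5\rho$. By \eqref{eq:sep}, two possible choices of $s$ differ by less than $2$. The resulting values of $\mathsf s(a)$ are congruent modulo $2\pi$, so they are equal. Thus $\mathsf s$ is well defined and locally $2$-Lipschitz on $\{\mathsf r<4\}$.

\emph{The map.} Let $b=\cv(\mathsf s(a)-2)$, and let $b'$ have the registers of $o$ and the clock of $b$. With $\mathsf r=\mathsf r(a)$, define
\[
H(a)=\begin{cases}
\cv(\mathsf s(a)+2-4\mathsf r), & \mathsf r\le1,\\
[b,b']_{\mathsf r-1}, & 1\le\mathsf r\le2,\\
[b',o]_{\mathsf r-2}, & 2\le\mathsf r\le3,\\
o, & \mathsf r\ge3.
\end{cases}
\]
By \eqref{eq:convex}, the right side is $1$-Lipschitz in $\mathsf s$ and $4$-Lipschitz in $\mathsf r$. So $H$ is locally $(5/\rho)$-Lipschitz, and hence globally so, because $\MCC$ is a geodesic space. Put $G(a)=[a,H(a)]_{\rho/5}$. By \eqref{eq:convex}, $G$ is $2$-Lipschitz and $\sd(a,G(a))=\frac\rho5\,\sd(a,H(a))$.

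\emph{Approximate fixed points.} Suppose that $\sd(a,H(a))\le\rho/8$. We first show that $\mathsf r<1$. Assume that $\mathsf r\ge1$. Then $H(a)$ is not on the curve, so $H(a)\ne o$. This forces $\mathsf r<3$ and $\mathsf s(a)>2$. If $\mathsf r\le2$, the clocks of $a$ and $H(a)$ form an angle of $2$ radians, so they are at distance at least $1$, a contradiction. If $\mathsf r\ge2$, register $0$ of $H(a)$ is $v_0$. Register $0$ of the point of the curve nearest to $a$ is then within $4\rho$ of $v_0$, and \eqref{eq:sep} gives $\mathsf s(a)<2$, again a contradiction.

So $\mathsf r<1$ and $H(a)$ is on the curve, which gives $\mathsf r\le1/8$. If $\mathsf s(a)\le m-1/4$, the clocks of $a$ and $H(a)$ form an angle in $[1/4,2]$, so their distance is at least $\sin(1/4)>\rho/8$. Therefore $\mathsf s(a)>m-1/4$. It follows that $H(a)=\cv(m)$ and that a register of $a$ is within $\rho$ of $v_m$. In particular, $\cv(m)$ is the only fixed point.

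\emph{The query bound.} Say that a point \emph{names} a leaf if one of its registers is within $4\rho$ of that leaf. A point names at most two leaves. Call the $t$-th query \emph{lucky} if it names some $v_i$ with $i>4t-3$. We have just shown that a query with $\sd(a,G(a))\le\rho^2/40$ names $v_m$, so it is lucky.

If the $t$-th query $a$ is not lucky, then $\sd(a,\cv(s))<4\rho$ is possible only for $s\le4t-5/2$. The answer $G(a)$ is then a function of $a$ and $v_{-1},\dots,v_{4t+1}$. By induction, as long as no earlier query was lucky, the $t$-th query is a fixed function of $v_{-1},\dots,v_{4t-3}$. Given these leaves, the later ones are uniformly distributed among the remaining leaves. So the probability of a lucky query is at most
\[
Q\cdot\frac{2(m+3)}{|V|-m-3}\le\frac{14Q^2}{36Q^2-7Q^2}<\frac12.\qedhere
\]
\end{proof}

\subsection{Hard Equations and the Characterization of Tractability}

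In this subsection $E$ is the closed unit ball of $\RR^l$. An algorithm may know $\Phi$, $K$, $T$, $A$, $\sigma$ and the dimensions. It accesses $F$, $g$ and $\psi_t$ through evaluations, and $\xi$ through samples. It \emph{solves} an equation to accuracy $\eps$ if, with probability at least $2/3$, it outputs a finitely supported flow $\nu$ with $\Res(\nu)\le\eps$. Its cost is the maximum over its random choices.

\begin{thm}\label{thm:lower}
Let $\Phi$ be any class of $1$-Lipschitz functions $E\to[-1,1]$. Let $T=1$, $K\ge10^4$ and $\eps\le10^{-18}$. Consider an algorithm that solves to accuracy $\eps$ every equation satisfying Assumption~\ref{as:add} that has a unique solution.
\begin{enumerate}[(i)]
\item Let $k=\lfloor\fat_\Phi(10^4/K)/12\rfloor$. On some such equation with $d=6k+1$ and $p=q=1$, its cost is at least $\frac16\eps^{-k/80}-2$.
\item On some such equation with $d=l$ and $p=q=1$, its cost is at least $\frac14\fat_\Phi(16\eps)-40$.
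\end{enumerate}
\end{thm}

\begin{proof}
If a signed measure $\Pi$ is supported on a $\tau$-shattered set, then
\begin{equation}\label{eq:shatter}
\sup_{f\in\Phi}\Big|\int f\ud\Pi\Big|\ge\tau\|\Pi\|_1 .
\end{equation}
Indeed, let $f$ and $f'$ realize the signs of $\Pi$ and the opposite signs. Then $\int(f-f')\ud\Pi\ge2\tau\|\Pi\|_1$. In both constructions below, $A=0$, $h=0$, and $\psi_t=0$ for $t<1$.

\smallskip
(i) Let $j$ be the largest integer with $\eps\le10^{-8}9^{-j}$. Then $9^j\ge\eps^{-1/2}$, so $\sqrt{|V|}\ge e^{jk/16}\ge\eps^{-k/80}$. We may assume that $k\ge1$ and $Q\ge2$, since otherwise the bound is trivial. Put $\tau=10^4/K$, and take a $\tau$-shattered set $\{z_i^\pm:1\le i\le6k\}$.

\emph{The dynamics.} The state is $X=(X',X'')\in\RR^{6k}\times\RR$. The component $X'$ is constant in time and uniformly distributed on the basis vectors $e_1,\dots,e_{6k}$. The other component solves $\mathrm dX''_t=\phi(Y_t)\ud t+\mathrm dW_t$ with $X''_0=0$, where $\phi$ is the projection onto $[-1,1]$. Let $\psi_1(e_i,s)$ equal $z_i^-$ for $s\le-\tau/10$, equal $z_i^+$ for $s\ge\tau/10$, and be affine in between. This map is $(10/\tau)$-Lipschitz. By Kirszbraun's theorem and projection onto $E$, it extends to the whole state space with the same constant.

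For $y\in[-1,1]^{6k}$ put $\mu_y=\frac1{6k}\sum_i\MCL(\psi_1(e_i,y_i+W_1))$. Given $y$ and $y'$, let $\Delta=\frac1{6k}\sum_i|y_i-y_i'|$. Split $\mu_y-\mu_{y'}$ into the contributions of $\{|s|\ge\tau/10\}$ and of $\{|s|<\tau/10\}$. The standard Gaussian density exceeds $1/20$ on $[-2,2]$, so the first part has total variation at least $\Delta/10$. It is supported on the shattered set. The density is $\frac14$-Lipschitz, so the second part has total variation at most $\tau\Delta/20$. By \eqref{eq:shatter}, $D_\Phi(\mu_y,\mu_{y'})\ge\tau\Delta/20$. Lemma~\ref{lem:embed} now gives
\[
\sd(a,a')\le\frac{2880}{\tau}\,D_\Phi(\mu_{\iota(a)},\mu_{\iota(a')}).
\]

\emph{The terminal condition.} A Lipschitz map from a subset of a metric space into a complete metric tree, or into $\RR$, extends to the whole space with the same constant \cite{AP,Kirk}. The same holds for pseudometric spaces, by passing to the quotient. Apply this to the two registers and to the real and imaginary parts of the clock, and then project the clock onto the disc. We obtain a $(4100/\tau)$-Lipschitz map $R:(\MCP(E),D_\Phi)\to\MCC$ with $R(\mu_{\iota(a)})=a$. With $G$ from Lemma~\ref{lem:hard}, define
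\[
g((x',x''),\mu)=\sum_{i=1}^{6k}\big(1-2|x'-e_i|\big)^+\,\iota_i\big(G(R(\mu))\big).
\]
The summands have disjoint supports in $x'$. So $|g|\le1$, and $g$ is $2$-Lipschitz in $x$ and $(8200/\tau)$-Lipschitz in $\mu$. Assumption~\ref{as:add} holds. The only random ingredient is $G$, and one evaluation of $g$ requires one query to $G$.

\emph{The reduction.} Given a flow $\nu$, put $a=G(R(\nu_1))$. Then $Z^\nu=0$, and $Y^\nu_t=\iota_i(a)$ on $\{X'=e_i\}$. Hence $(\MCT\nu)_1=\mu_{\iota(a)}$. So solutions correspond to fixed points of $G$, and there is exactly one. Furthermore,
\[
\Res(\nu)=\Big(\frac1{6k}\sum_i|\iota_i(a)-\iota_i(G(a))|^2\Big)^{1/2}\ge\frac{\sd(a,G(a))}{144}.
\]
Since $\eps\le10^{-4}\rho^2$, the bound $\Res(\nu)\le\eps$ implies $\sd(a,G(a))\le\rho^2/40$.

Suppose that the algorithm always has cost at most $Q-2$. After two more queries, at $R(\nu_1)$ and at $a$, it has queried such a point with probability at least $2/3$. Fixing its random choices contradicts Lemma~\ref{lem:hard}. So its cost is at least $Q-1\ge\frac16\eps^{-k/80}-2$.

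\smallskip
(ii) Let $n=\lfloor\fat_\Phi(16\eps)/2\rfloor$. We may assume that $n\ge80$. Take a $16\eps$-shattered set $\{z_i^\pm:1\le i\le n\}$. For $\varsigma$ uniform on $\{\pm\}^n$, let $\xi$ have the law $\mu^\varsigma=\frac1n\sum_i\delta_{z_i^{\varsigma_i}}$. Let $\sigma=0$ and $\phi=0$, let $\psi_1$ be the projection onto $E$, and put
\[
g(x,\mu)=\big(2\eps-D_\Phi(\mu,\mu^\varsigma)\big)^+.
\]
The solution is unique, and $\Res(\nu)=\min(2\eps,D_\Phi(\nu_1,\mu^\varsigma))$. Say that $\mu$ \emph{hits} $\varsigma$ if $D_\Phi(\mu,\mu^\varsigma)<2\eps$. By \eqref{eq:shatter}, two sign vectors hit by the same measure differ in at most $n/8$ coordinates.

Suppose that the cost is at most $n/2$, and give the algorithm $\lfloor n/2\rfloor$ samples of $\xi$ in advance. At least $n/2$ signs remain independent and uniform. By Hoeffding's inequality, any fixed measure hits with conditional probability at most $e^{-n/16}$. Before the first hit all evaluations of $g$ return $0$, and a correct output is a hit. So the success probability is at most $(n/2+1)e^{-n/16}<2/3$. Hence the cost exceeds $n/2$.
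\end{proof}

The equation in (i) is a mean-field game. Each player has a fixed type $X'$, chooses the drift $\alpha$ of $X''$, and minimizes $\EE[\frac12\int_0^1\alpha_t^2\ud t-X_1''\,g(X_1,\nu_1)]$.

We can now state the characterization. For each $l\ge1$, let $\Phi_l$ be a class of $1$-Lipschitz functions from the unit ball of $\RR^l$ to $[-1,1]$. Call the sequence $(\Phi_l)$ \emph{tractable} if, for all $K$ and $T$, there are constants $C_0,b$ such that all equations satisfying Assumption~\ref{as:add} with some $\Phi=\Phi_l$ can be solved to any accuracy $\eps\le1/2$ at cost $C_0(\mathfrak d/\eps)^b$.

\begin{thm}\label{thm:main}
The sequence $(\Phi_l)$ is tractable if and only if both of the following hold:
\begin{enumerate}[(a)]
\item $\sup_l\fat_{\Phi_l}(\tau)<\infty$ for every $\tau>0$;
\item there are constants $L,s$ such that $\fat_{\Phi_l}(\tau)\le L(l/\tau)^s$ for all $l$ and all $\tau\in(0,1]$.
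\end{enumerate}
In that case Algorithm~\ref{alg} approximates all solutions at a cost polynomial in $\mathfrak d$ and $1/\eps$.
\end{thm}

\begin{proof}
Under (a) and (b), the bound of Theorem~\ref{thm:cost} with $\delta=1/3$ is polynomial. A list with property (i) is nonempty, because a solution exists.

Suppose that (a) fails at some $\tau$, necessarily with $\tau\le1$. Take $K=10^4/\tau$ and $T=1$. For any $b$, there is $l$ for which the exponent $k/80$ in Theorem~\ref{thm:lower}(i) exceeds $b$. The dimensions there do not depend on $\eps$, so letting $\eps\to0$ rules out the bound $C_0(\mathfrak d/\eps)^b$.

Finally, tractability and Theorem~\ref{thm:lower}(ii) give $\fat_{\Phi_l}(16\eps)\le160+4C_0((2l+2)/\eps)^b$ for $\eps\le10^{-18}$. Since $\fat_{\Phi_l}$ is nonincreasing, (b) follows.
\end{proof}

Three examples show where the boundary lies. First, a $\tau$-shattered set has empirical Rademacher complexity at least $\tau$. So the condition of \cite{HHL}, restricted to the unit ball, gives $\fat_{\Phi_l}(\tau)=O(\tau^{-2})$ uniformly in $l$, and the coupled equation is tractable. Second, that condition is not necessary. The $1$-Lipschitz functions of three fixed coordinates have $\fat(\tau)\asymp\tau^{-3}$. Thus arbitrary $\mathcal W_1$-Lipschitz dependence on the law of a bounded three-dimensional observation is tractable in every state dimension. Third, polynomial sample complexity is not sufficient. For the $2^l$ functions $z\mapsto\sum_{i\le l}\pm(\frac12-|z-e_i|)^+$, empirical measures converge at the rate $\sqrt{l/N}$. But $\fat_{\Phi_l}(1/2)=l$, so for $K=2\cdot10^4$ the exponent of $1/\eps$ grows at least linearly in $l$.

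\section{Conclusion}\label{sec:concl}

We have shown that the fat-shattering dimension of the test class governs the complexity of coupled MV-FBSDEs with bounded Lipschitz data. Its growth at small scales determines how many particles are needed. Its value at a fixed scale determines the exponent of the search for a fixed point. Fictitious play with weights and restarts is polynomial on every tractable sequence of classes, and it finds all solutions.

The constants are large, and we make no claim about practical performance. The scales $1/C$ and $10^4/K$ in the upper and lower bounds differ, so the sharp dependence of the exponent on $K$ and $T$ remains open. For state-dependent volatility or $Z$-dependent data, our upper bound counts calls to a standard FBSDE solver and does not bound their cost. Unbounded coefficients, distribution-dependent volatility and common noise are not covered.

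\end{document}
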